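# 0/1 Edge Weight Reduction in Trees in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a 0/1 reduction of a weighted, directed, acyclic graph, every edge is either left alone or shortened by a prescribed amount at unit cost, with the aim of shortening the longest path. The known algorithms for trees and series-parallel graphs take quadratic time in the worst case. We show that for an in-tree or out-tree on $n$ vertices the optimal path lengths for all budgets together can be computed in $O(n\log^4 n)$ time. For a tree with arbitrarily directed edges, a cheapest reduction meeting one given length bound can be found in the same time. For series-parallel graphs with polynomially bounded integer data, we obtain a truly subquadratic algorithm from the recent one for (min,+)-convolution. Conversely, a near-linear algorithm for series-parallel graphs would compute (min,+)-convolutions of polynomially bounded integers in $\tilde O(n^{3/2})$ time.

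**Keywords:** Analysis of algorithms; dynamic programming; longest paths; (min,+)-convolution; series-parallel graphs; trees.

## 1 Introduction

The longest path of a directed, acyclic graph (dag) measures the delay of a circuit or the duration of a project, and a limited budget is often available for speeding up individual edges. Hambrusch and Tu [7] studied two forms of this problem. A *linear* reduction may shorten an edge by any part of its weight. A *0/1* reduction shortens an edge by a fixed amount or not at all, which is the unit-cost case of the discrete time-cost tradeoff problem [8]. For in-trees they solved the linear form in linear time, whereas their algorithm for the 0/1 form is quadratic in the worst case. We ask whether indivisible reductions really cost a polynomial factor in running time. For in-trees we show that they do not, and we then examine how far this extends.

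Let $G$ be a dag with $n$ vertices and $m$ edges. Edge $e$ has a *weight* $d(e)$ and a *saving* $\delta(e)$, with $0\le\delta(e)\le d(e)$. The model of [7] is the case $\delta(e)=(1-\epsilon)d(e)$ for a given $0\le\epsilon<1$. A *0/1 reduction* is a set $R$ of edges. In the reduced graph $G_R$, edge $e$ has weight $d_R(e)=d(e)-\delta(e)$ if $e\in R$, and $d_R(e)=d(e)$ otherwise. We write $L(G_R)$ for the length of a longest directed path of $G_R$. The three problems of [7] are the following.

- *$(G,L)$-problem.* Minimize $|R|$ subject to $L(G_R)\le L$.
- *$(G,M)$-problem.* Minimize $L(G_R)$ subject to $|R|\le M$.
- *Tradeoff problem.* Minimize $L(G_R)+\gamma|R|$ for a given $\gamma\ge0$.

All three optimal values can be read from the *profile* of $G$, the sequence
$$T_G[j]=\min\{L(G_R):|R|\le j\},\qquad 0\le j\le m.$$

On in-trees, linear reductions have a convex tradeoff curve and nested optimal solutions. Both properties fail for 0/1 reductions. Let two edges of weight 3 enter a vertex that is joined to the root by an edge of weight 1, and take $\epsilon=0$. The profile is $4,3,1,0$, and the optimal reductions for budgets 1 and 2 are disjoint.

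The dynamic program of [7] takes $O(nh)$ time on in-trees of height $h$ and bounded degree, and $O(n^2)$ time on all in-trees. Its recurrences for series-parallel graphs can be evaluated in $O(m^2)$ time. The tree problem has since been studied with the signs reversed: one lengthens $K$ edges so as to maximize the shortest root-leaf distance. The bound for that version went from $O(n^4)$ to $O(nK^2)$, and recently to $O(nK)$ in work of Zhang, Li, Guan and Pardalos [11]. We know of no earlier bound for either version that is truly subquadratic for all trees and budgets.

In Section 2 we compute the profile of an in-tree, and solve all three problems, in $O(n\log^2n\log^2h)$ time. The same bound holds for the edge-lengthening version. Section 3 solves the $(G,L)$-problem in $O(n\log^4n)$ time on trees whose edges are directed arbitrarily. These algorithms are deterministic and only add, subtract and compare weights. In Section 4 we turn any $O(k^{2-\eta})$ time algorithm for (min,+)-convolution of length $k$ into an $O(m^{2-\eta/(2+\eta)}\log^2m)$ time algorithm for series-parallel graphs. For polynomially bounded integers, Alman and Vassilevska Williams [1] provide such an $\eta>0$. Section 5 shows that near-linear time for series-parallel graphs, or for the whole profile of an arbitrarily directed tree, would give much faster convolution algorithms than are known. In running times, $\log x$ stands for $\log_2(x+2)$, and $\tilde O$ hides polylogarithmic factors.

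## 2 0/1 reduction for in-trees

Let $G$ be an in-tree of height $h$, that is, a rooted tree with all edges directed towards the root. Out-trees are handled by reversing the edges. Section 2.1 expresses the dynamic program of [7] by $O(n\log n)$ operations on sorted lists. One of these operations can change almost every entry of a list. Section 2.2 describes how to execute it implicitly, and Section 2.3 contains the analysis.

### 2.1 The algorithm for in-trees

A *list* is a finite multiset of reals, written $T[0]\ge\dots\ge T[N]$. We set $T[j]=\infty$ for all other integers $j$. We call $T[N]$ the *floor* and $N$ the *size* of the list. Its *cost function* is
$$C_T(x)=\min\{j:T[j]\le x\}.$$
Thus $C_T(x)=\infty$ if $x$ is below the floor, and otherwise $C_T(x)$ is the number of entries exceeding $x$. For $\delta\ge0$ and $f:\mathbb Z\to\mathbb R\cup\{\infty\}$, put
$$(A_\delta f)(j)=\min\{f(j),\,f(j-1)-\delta\}.$$

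**Lemma 2.1** *Let $T$ and $B$ be nonempty lists.*

*(a) $A_\delta T$ is a list with one more entry than $T$. Its cost function is $\min\{C_T(x),\,1+C_T(x+\delta)\}$.*

*(b) Let $z$ be the larger of the two floors. The list consisting of $z$ and all entries of $T$ and $B$ exceeding $z$ has cost function $C_T+C_B$. Its size is at most the sum of the two sizes.*

**Proof:** Let $T'=A_\delta T$. For $0\le j\le N$ we have $T'[j+1]\le T[j]-\delta\le T'[j]$, so $T'$ is sorted. Also, $T'[j]\le x$ holds exactly when $T[j]\le x$ or $T[j-1]\le x+\delta$. This proves (a). In (b), both functions are infinite for $x<z$, and they count the same entries for $x\ge z$. The size bound holds because neither floor exceeds $z$. □

We refer to (b) as *merging* $B$ into $T$. The algorithm uses four operations on a list $T$.

- Insert$(x)$ adds one copy of $x$, and Delete$(x)$ removes one.
- Search$(x)$ returns the smallest entry greater than $x$ and the largest entry at most $x$, where these exist. The argument may be $\pm\infty$.
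- Advance$(\delta)$ replaces $T$ by $A_\delta T$.

A constant is added to all entries by changing an offset kept outside the list. The following theorem is proved in Section 2.3.

**Theorem 2.2** *Let $\delta_1,\dots,\delta_h\ge0$ be known beforehand. Starting from the empty list, any $q\ge h$ operations in which the $t$-th Advance has argument $\delta_t$ can be executed in $O(q\log q\log^2h)$ time. The other operations need not be known beforehand.*

For a vertex $v$, let $F_v(x)$ be the smallest number of reduced edges for which every path from a leaf to $v$ has length at most $x$. If $v$ is not the root, let $e$ be the edge leaving $v$, and define $H_v(x)$ in the same way for these paths extended by $e$. For a leaf, $F_v$ is the cost function of the list $(0)$. The remaining functions satisfy
$$H_v(x)=\min\{F_v(x-d(e)),\;1+F_v(x-d(e)+\delta(e))\},\qquad F_v=\sum_{u\text{ child of }v}H_u. \tag{1}$$
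By Lemma 2.1, each is the cost function of a list whose size is at most the number of edges involved. The list of $H_v$ is obtained from that of $F_v$ by executing Advance$(\delta(e))$ and adding $d(e)$ to all entries.

We decompose $G$ into heavy paths [9]. Every inner vertex chooses a child with a largest subtree as its *heavy* child, and its other children are *light*. Each heavy path has one list and is processed from its leaf upwards, after all heavy paths hanging from it. At a vertex $v$ we merge the lists of the light children into this list and then process the edge leaving $v$. A merge deletes the entries that are at most $z$, starting from the floor, and then inserts $z$ and the entries of the light list that exceed $z$. The finished list of a heavy path is read by deleting its entries one at a time.

**Theorem 2.3** *The profile of an in-tree of height $h$, and an optimal reduction for any of the three problems, can be computed in $O(n\log^2n\log^2h)$ time.*

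**Proof:** Every vertex lies in the subtrees of $O(\log n)$ light children, so there are $O(n\log n)$ insertions. There are $n-1$ advances. Each insertion or advance creates one entry, so there are also $O(n\log n)$ deletions and searches. The savings along each heavy path are known beforehand, and Theorem 2.2 gives the time bound. If the list $T$ of the root has size $N$, then $T_G[j]=T[\min\{j,N\}]$.

Once the profile is known, each of the three problems asks for a smallest reduction meeting some feasible bound $x$. We construct it from the root downwards. Suppose that $H_v(x)<\infty$ is to be attained, and let $I=(x-d(e),\,x-d(e)+\delta(e)]$. If the list of $F_v$ has no entry in $I$, the two values of $F_v$ in (1) are equal, and we leave $e$ unreduced. Otherwise the first exceeds the second by at least 1, and we reduce $e$. We continue at the children of $v$ with the bound $x-d_R(e)$.

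Each edge thus requires one Search in an earlier state of a list. The states of each list are needed in reverse order. We log all memory changes during the first phase and undo them, which stays within the time bound. □

The argument does not use the signs of the weights if only leaf-to-root paths are measured. Negating the weights therefore gives the same bound for the edge-lengthening problem in [11], with the optimal values for all $K$ computed together.

### 2.2 Executing the list operations

We divide the list into blocks on which it is convex. On a convex sequence, Advance merely inserts one new slope, a familiar fact about (min,+)-convolution. The difficulty is that there can be linearly many blocks, all growing into each other. We therefore touch a block only when something happens next to it, and we predict the time at which it will disappear.

Scheduling such events is the idea behind kinetic data structures [2], and a related approach has been used for dynamic time warping [3]. Locating the crossing of two candidates by binary search goes back at least to [6]. What is needed here in addition is that a prediction survives insertions and deletions elsewhere in the list. This is the role of Lemma 2.5.

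**Pieces.** The *time* $t$ is the number of advances executed so far. A *piece* created at time $\tau$ is given by an integer $a$, a real $y$ and a set $S\subseteq\{1,\dots,\tau\}$. For $\tau\le t\le h$, let $S_t=S\cup\{\tau+1,\dots,t\}$ and define
$$\varphi_t(a+c)=y-(\text{sum of the $c$ largest $\delta_i$ with } i\in S_t),\qquad 0\le c\le|S_t|.$$
These indices form the *domain* of $\varphi_t$, and $\varphi_t=\infty$ elsewhere. Three facts follow directly from the definition.

- The drops $\varphi_t(j-1)-\varphi_t(j)$ are nonincreasing along the domain.
- We have $\varphi_{t+1}=A_{\delta_{t+1}}\varphi_t$.
- The restriction of $\varphi_t$ to a subinterval of its domain is a piece created at time $t$.

**Blocks.** The indices of the list are partitioned into nonempty intervals called *blocks*. A *boundary* at $b$ separates index $b$ from index $b+1$. The two ends of the list count as boundaries at $-1$ and $N$. During Advance$(\delta)$, a boundary at $b$ *moves* to $b+1$ if
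$$T[b]-\delta\le T[b+1], \tag{2}$$
and it *stays* otherwise. In particular, the left end stays and the right end moves. A block whose two boundaries meet *vanishes*.

On each block the list will agree with a piece. A *snapshot* of a block is a piece, created at the current time, that equals the list on the block and is infinite elsewhere.

Let $\varphi$ and $\psi$ be pieces created at the same time $\tau$, with the domain of $\psi_\tau$ immediately following that of $\varphi_\tau$. Their *crossing* $b(t)$ imitates rule (2). We let $b(\tau)$ be the last index in the domain of $\varphi_\tau$, and set
$$b(t+1)=\begin{cases}b(t)+1&\text{if }\varphi_t(b(t))-\delta_{t+1}\le\psi_t(b(t)+1),\\ b(t)&\text{otherwise.}\end{cases}\tag{3}$$

**Records.** The *record* of a block $P$ holds snapshots $\varphi,\psi,\chi$ of its left neighbor, of $P$ itself and of its right neighbor, all taken at the same time. Each record uses its own origin for the indices, and absolute indices are never needed. Let $b$ be the crossing of $\varphi$ and $\psi$, and let $b'$ be the crossing of $\psi$ and $\chi$.

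At time $t$ we *read* $P$ as the values of $\psi_t$ on the indices $b(t)+1,\dots,b'(t)$. If a neighbor is missing, we use the corresponding end of the domain of $\psi_t$ instead. Restricting $\psi_t$ to these indices gives a fresh snapshot of $P$.

The record also holds its *expiry*, the first time $t$ with $b'(t)\le b(t)$. The expiry is $\infty$ if there is no such time or if a neighbor is missing. The blocks are kept in list order in a balanced search tree. For every $t$, we also keep a doubly linked list of the records with expiry $t$. The operations are executed as follows.

*Search.* Descend the search tree, reading the first entry of each block visited. Then perform a binary search within a block, and read the adjacent block if necessary.

*Advance.* Increase $t$ and remove the blocks whose expiry is $t$. Build a new record for every remaining block that has lost a neighbor.

*Insert and Delete.* Locate the position by a search. Call a block *affected* if it contains the deleted entry or an entry adjacent to the deleted or inserted one. At most three blocks are affected, and they are consecutive. Take snapshots of these and of the next two blocks on either side. Cut at the position of the change, and drop the deleted entry or add the new entry as a block of its own. Build new records for the resulting nonempty blocks and for the nearest unaffected block on either side.

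### 2.3 Correctness and running time of the list operations

We first show that a piece can be evaluated at any time, including a future one, without ever being updated.

**Lemma 2.4** *After $O(h\log h)$ preprocessing, each of the following takes $O(\log h)$ time: creating a one-point piece, finding the domain or any value of $\varphi_t$, and creating a restriction of $\varphi_t$. Here $t$ is any time from the creation of $\varphi$ up to $h$.*

**Proof:** Sort $1,\dots,h$ by nonincreasing $\delta_i$ and place them at the leaves of a balanced binary tree. A set is represented by a copy of this tree in which each node stores the number of members below it and the sum of their $\delta_i$. Copies may share subtrees. By path copying [5], the trees of all sets $Y_t=\{1,\dots,t\}$ are built in $O(h\log h)$ time.

A piece stores $a$, $y$ and the tree of $X=Y_\tau\setminus S$. A one-point piece has $X=Y_\tau$. For all $t\ge\tau$ we have $X\subseteq Y_t$ and $S_t=Y_t\setminus X$. The counts and sums for $S_t$ are therefore differences of stored values. One simultaneous descent of the two trees finds the $c$-th member of $S_t$ and the sum over its first $c$ members.

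A restriction keeps the members of $S_t$ in some interval $J$ of leaves. Its excluded set is $(X\cap J)\cup(Y_t\setminus J)$. The tree of this set is assembled from subtrees of the two existing trees, using $O(\log h)$ new nodes. □

We say that a function $f$ *fits* the block $[l,r]$ if
$$f=T\text{ on }[l,r],\qquad f(l-1)\ge T[l-1],\qquad f(r+1)\ge T[r+1].$$
Nothing is required of $f$ farther away, where insertions and deletions may have made its values meaningless. By convexity, these values cannot affect the block.

**Lemma 2.5** *If $\varphi_t$ fits a block that survives the next advance, then $\varphi_{t+1}$ fits that block after the advance.*

**Proof:** Let the block be $[l,r]$. Write $\delta=\delta_{t+1}$, $f=\varphi_t$, $g=A_\delta f$ and $T'=A_\delta T$. Clearly $g(j)=T'[j]$ for $l<j\le r$. We consider the two boundaries in turn.

*Case 1. The left boundary moves.* Since $f\ge T$ at $l-1$ and $l$, we have $g(l)\ge T'[l]$, as required.

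*Case 2. The left boundary stays.* Then $f(l-1)-\delta\ge T[l-1]-\delta>T[l]=f(l)$, and so $g(l)=f(l)=T'[l]$. If $f(l-2)$ is finite, convexity gives
$$f(l-2)-f(l-1)\ge f(l-1)-f(l)>\delta.$$
Whether it is finite or not, we obtain $g(l-1)=f(l-1)\ge T[l-1]\ge T'[l-1]$.

*Case 3. The right boundary stays.* Since $f\ge T$ at $r$ and $r+1$, we have $g(r+1)\ge T'[r+1]$.

*Case 4. The right boundary moves.* Then $f(r)-\delta=T[r]-\delta\le T[r+1]\le f(r+1)$, and so $g(r+1)=f(r)-\delta=T'[r+1]$. If $f(r+2)$ is finite, convexity gives
$$f(r+1)-f(r+2)\le f(r)-f(r+1)\le\delta.$$
Whether it is finite or not, we obtain $g(r+2)=f(r+1)-\delta\ge T[r+1]-\delta\ge T'[r+2]$. □

The next two lemmas show that crossings and expiries can be found without following (3) step by step.

**Lemma 2.6** *Let $b=b(t)$ be the crossing of $\varphi$ and $\psi$ at time $t$. Then*

*(i) $\varphi_t(b)$ and $\psi_t(b+1)$ are finite;*

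*(ii) $\varphi_t(j)\le\psi_t(j)$ for $j\le b$;*

*(iii) $\psi_t(j)<\varphi_t(j)$ for $j>b$, unless both values are infinite.*

*Consequently, $b(t)$ can be computed in $O(\log^2h)$ time.*

**Proof:** The statements hold when the pieces are created. Assume them at time $t$, and let $\delta=\delta_{t+1}$. Each domain gains one index on the right, so (i) persists. The new value at $j$ depends only on the old values at $j-1$ and $j$. Hence (ii) persists for $j\le b$, and (iii) persists for $j\ge b+2$.

It remains to consider $j=b+1$. If the crossing moves, then
$$\varphi_{t+1}(b+1)\le\varphi_t(b)-\delta\le\min\{\psi_t(b+1),\,\psi_t(b)-\delta\}=\psi_{t+1}(b+1).$$
If it stays, then
$$\psi_{t+1}(b+1)\le\psi_t(b+1)<\min\{\varphi_t(b+1),\,\varphi_t(b)-\delta\}=\varphi_{t+1}(b+1).$$
This completes the induction.

The domain of $\varphi_t$ has at most $h+1$ indices and contains $b$. Within it, $\varphi_t(j)\le\psi_t(j)$ holds exactly for $j\le b$. Binary search and Lemma 2.4 give the time bound. □

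**Lemma 2.7** *Let $b$ and $b'$ be the crossings of a record. If $b'(t)\le b(t)$, then $b'(t+1)\le b(t+1)$. Consequently, the expiry can be computed in $O(\log^3h)$ time.*

**Proof:** We claim that $b(t)<j\le b'(t)$ holds if and only if
$$\psi_t(j)<\varphi_t(j)\quad\text{and}\quad\psi_t(j)\le\chi_t(j).\tag{4}$$
If $j$ is in this range, then $\psi_t(j)$ is finite by Lemma 2.6(i), and parts (ii) and (iii) give (4). Conversely, (4) makes $\psi_t(j)$ finite. Part (ii) then excludes $j\le b(t)$, and part (iii) excludes $j>b'(t)$.

Suppose that some $j$ satisfies (4) at time $t+1$. Let $i\in\{j-1,j\}$ attain the minimum defining $\psi_{t+1}(j)$. The same index is a candidate in the minima defining $\varphi_{t+1}(j)$ and $\chi_{t+1}(j)$, so $i$ satisfies (4) at time $t$. This proves the first statement. The expiry is now found by binary search on $t$, with two crossing computations per step. □

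**Proof of Theorem 2.2:** Call the record of a block $P$ *valid* if, after one common translation of its indices, its pieces fit $P$ and the current neighbors of $P$, and its crossings are the boundaries between these blocks. A valid record reads $P$ correctly. This includes the case of a missing neighbor, since a piece that fits the first or last block is infinite just beyond that end of the list. A newly built record is valid. We show that all records are valid after every operation.

Consider an advance. For a valid record, (2) and (3) compare the same numbers, so the new crossings are the new boundaries. The blocks that vanish are therefore exactly those whose expiry is the new time. By Lemma 2.5, every piece still fits its block if that block survives. Thus every surviving block is read correctly, and its record remains valid unless a neighbor has vanished. In that case the record is rebuilt.

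Consider an insertion or deletion. An unaffected block keeps its entries and the two values adjacent to it. Hence every piece that fitted it still fits it, after a translation if the block lies to the right of the change. A record that is not rebuilt involves only unaffected blocks, all on the same side of the change. It therefore remains valid.

An insertion or deletion raises the number of blocks by at most two, and an advance creates none. Hence $O(q)$ blocks vanish, and $O(q)$ records are built in total. Building a record takes $O(\log^3h)$ time by Lemmas 2.4, 2.6 and 2.7. A search takes $O(\log q\log^2h)$ time, and an update of the search tree takes $O(\log q)$ time. Since $q\ge h$, the theorem follows. □

## 3 0/1 reduction for arbitrarily directed trees

Now let $G$ be any dag whose underlying undirected graph is a tree, so that there may be many sources and many sinks. Let $L$ be given. We first check in linear time that reducing all edges meets this bound.

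A reduction $R$ satisfies $L(G_R)\le L$ if and only if there is a *schedule*, that is, an assignment of values $p(v)\in[0,L]$ with $p(w)\ge p(u)+d_R(u,w)$ for every edge $(u,w)$. Root the tree at any vertex. Let $F_v(x)$ be the smallest number of reduced edges for which the subtree of $v$ has a schedule with $p(v)=x$. By our check, each $F_v$ is finite somewhere. For a function $F$, write
$$F^-(x)=\min_{y\le x}F(y),\qquad F^+(x)=\min_{y\ge x}F(y).$$

Call $v$ *forward* if the edge $e$ between $v$ and its parent leaves $v$, and *backward* if it enters $v$. The root counts as forward. When the parent is scheduled at $x$, the cost of the subtree of $v$ together with $e$ is
$$H_v(x)=\begin{cases}\min\{F_v^-(x-d(e)),\;1+F_v^-(x-d(e)+\delta(e))\}&\text{if $v$ is forward,}\\ \min\{F_v^+(x+d(e)),\;1+F_v^+(x+d(e)-\delta(e))\}&\text{if $v$ is backward.}\end{cases}$$
Furthermore,
$$F_v(x)=C_{(0)}(x)+C_{(-L)}(-x)+\sum_{u\text{ child of }v}H_u(x),\tag{5}$$
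where the first two terms express $0\le x\le L$.

We represent $F_v^-$ and $H_v$ for a forward vertex in the form $\kappa+C_T(x)$, with an integer $\kappa$ and a list $T$. For a backward vertex, we represent $F_v^+$ and $H_v$ in the form $\kappa+C_T(-x)$. The sum (5) mixes the two forms. The next lemma shows that a list of the opposite form causes only deletions.

**Lemma 3.1** *Suppose that $F(x)=C_T(x)+C_B(-x)$ is finite somewhere. Then $F^-=\kappa+C_{T'}$, where $T'$ is obtained from $T$ by deleting entries other than the floor. Computing $\kappa$ and $T'$ takes $O(1)$ list operations for each entry of $B$ and for each deleted entry.*

**Proof:** The function $C_B(-x)$ is a sum of nondecreasing terms. Each entry $-y$ of $B$ other than the floor contributes a *step*, equal to 0 for $x\le y$ and to 1 for $x>y$. The floor $-y^*$ contributes a *wall*, equal to 0 for $x\le y^*$ and to $\infty$ for $x>y^*$. For nondecreasing $U$ we have $(f+U)^-=(f^-+U)^-$. We may therefore add the terms one at a time, taking the prefix minimum after each.

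Consider a step at $y$. If $y$ is below the floor of $T$, the result is $1+C_T$. Otherwise the result is $C_T(x)$ for $x\le y$, and $\min\{C_T(y),\,1+C_T(x)\}$ for $x>y$. If no entry exceeds $y$, this is just $C_T$. In the remaining case, let $z$ be the smallest entry exceeding $y$. The result is $C_T(x)$ for $x<z$ and $1+C_T(x)$ for $x\ge z$. We obtain it by deleting $z$ and increasing $\kappa$ by one.

For the wall, finiteness of $F$ implies that $y^*$ is at least the floor of $T$. We delete all entries exceeding $y^*$ and add their number to $\kappa$. □

We call this *cancelling* $B$ against $T$. The algorithm again processes heavy paths upwards. We describe the step at a forward vertex $v$. The step at a backward vertex is its mirror image, with the roles of the lists $(0)$ and $(-L)$ exchanged.

1. If the heavy child of $v$ is forward, continue with its list. Otherwise, read the list of the heavy child, if there is one, and start a new list $(0)$.
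2. Merge $(0)$ and the lists of the forward light children into the current list.
3. Cancel $(-L)$ and the lists of all backward children against it. With the constants $\kappa$ added up, the result represents $F_v^-$.
4. Unless $v$ is the root, execute Advance$(\delta(e))$ and add $d(e)$ to all entries. The result represents $H_v$.

**Theorem 3.2** *The $(G,L)$-problem on an arbitrarily directed tree can be solved in $O(n\log^4n)$ time.*

**Proof:** The representations are correct by (5) and Lemmas 2.1 and 3.1. The optimal value is the constant $\kappa$ of the root.

Each list serves a maximal run of vertices of the same type on a heavy path, so its savings are known beforehand. The size of a list is still at most the number of edges it describes. Apart from $O(1)$ entries per vertex, only entries from light children are inserted. In particular, when the type changes along a heavy path, the old list is cancelled and none of its entries is inserted. Hence there are $O(n\log n)$ insertions and advances. Each finished list is read once and then merged or cancelled once, so the other operations also number $O(n\log n)$. Theorem 2.2 gives the time bound.

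To recover a reduction, let $F_v^-=\kappa+C_T$, let $y$ be at least the floor, and let $z$ be the largest entry of $T$ that is at most $y$. Then $F_v^-(z)=F_v^-(y)$, and $F_v^-$ is strictly larger to the left of $z$. Thus $F_v(z)=F_v^-(y)$.

We schedule the root at the largest entry of its list. For a forward vertex $v$ whose parent is scheduled at $x$, we decide on the edge $e$ as in Theorem 2.3, using the list of $F_v^-$. We then set $p(v)=z$, where $y=x-d_R(e)$. Backward vertices are symmetric, and the earlier lists are again restored by undoing changes. □

If weights and savings are integers at most $W$, binary search on $L$ solves the $(G,M)$-problem on these trees in $O(n\log^4n\log(nW))$ time.

## 4 0/1 reduction for series-parallel graphs

A series-parallel graph (sp-graph) is built from single edges by series and parallel compositions, and it may have multiple edges. A binary decomposition tree can be found in linear time [10]. In this section a profile is extended to all integers: it is $\infty$ at negative indices, and constant once the budget covers all edges.

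If a graph with profile $T$ is composed with a graph having $m'$ edges and profile $B$, the new profile is given by the recurrences of [7]:
$$T'[j]=\min_{0\le c\le m'}\begin{cases}T[j-c]+B[c]&\text{(series)},\\ \max\{T[j-c],\,B[c]\}&\text{(parallel)}.\end{cases}\tag{6}$$
The first case is a *(min,+)-convolution*. The second is a merge, which takes linear time by Lemma 2.1(b).

Cygan et al. [4] use heavy paths to solve the Tree Sparsity problem by convolutions. The obstacle here is that a heavy path may alternate between small series steps and small parallel steps, which do not commute. We show that within a short batch of steps they do commute, up to a shift, at all but a few indices.

### 4.1 The algorithm for sp-graphs

**Theorem 4.1** *Suppose that (min,+)-convolutions of length $k$ can be computed in $O(k^{2-\eta})$ time, where $0<\eta\le1$. Then the profile of an sp-graph with $m$ edges, and an optimal reduction for any of the three problems, can be computed in $O(m^{2-\eta/(2+\eta)}\log^2m)$ time.*

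**Proof:** Let $k=\lceil m^{1/(2+\eta)}\rceil$. Divide the decomposition tree into heavy paths, measuring subtrees by their number of leaves. Consider a heavy path whose top node represents $N$ edges. It is a sequence of steps (6), each with a light operand whose profile is already known. The *size* of a step is the number of edges in that operand. If $N<k$, we evaluate (6) directly in $O(Nk)$ time.

Let $N\ge k$. A step of size $m'>k$ is executed by itself. A parallel step takes $O(N)$ time, and a series step is cut into $O(Nm'/k^2)$ convolutions of length $k$. Together these steps take $O(N^2k^{-\eta})$ time.

The other steps are grouped greedily into $O(N/k)$ *batches* of consecutive steps, each of total size at most $k$. Lemma 4.4 below executes a batch in $O(Nk^{1-\eta}+k^3\log N)$ time. The heavy path thus takes $O(N^2k^{-\eta}+Nk^2\log m)$ time.

Heavy paths with $2^i\le N<2^{i+1}$ represent disjoint sets of edges. Hence $\sum N^2=O(m^2)$ and $\sum N=O(m\log m)$. The total time is $O(m^2k^{-\eta}+mk^2\log^2m)$, which is the stated bound.

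To recover a reduction, we keep the profile preceding each batch and each large step, and trace the minima in (6) backwards. A large step takes $O(m')$ time. Within a batch, the values on which one final entry depends are recomputed in $O(k^2)$ time. This stays within the bound. □

The convolutions used have length $\Theta(k)=m^{\Omega(1)}$, and their entries are path lengths. Alman and Vassilevska Williams [1] give a deterministic $O(k^{2-\eta})$ time algorithm, with a constant $\eta>0$, for (min,+)-convolution of integers of absolute value $k^{O(1)}$. We obtain the following.

**Corollary 4.2** *For sp-graphs whose weights and savings are integers bounded by $m^{O(1)}$, all three problems can be solved deterministically in $m^{2-\Omega(1)}$ time.*

### 4.2 Executing a batch

Let the batch consist of steps $1,\dots,q$, with light profiles $B_i$ and sizes $m_i$, where $\sum m_i\le k$. Let $T_0,\dots,T_q$ be the successive profiles. By (6), $T_i[j]$ depends only on the values of $T_{i-1}$ on $[j-m_i,\,j]$. Hence, for any $p$, the values of all $T_i$ on the *window* $[p,\,p+k]$ can be computed in $O(k^2)$ time from the values of $T_0$ on $[p-k,\,p+k]$.

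Consider a parallel step $i$ and an index $r\ge0$. Let $c_i(r)$ be the number of values among $B_i[0],\dots,B_i[m_i]$ that exceed $T_{i-1}[r]$. This number is nondecreasing in $r$. If $c_i(r)\le m_i$, then
$$T_i[r+c_i(r)]=T_{i-1}[r].\tag{7}$$
Indeed, the choice $c=c_i(r)$ in (6) gives this value. A smaller $c$ makes the second term larger than $T_{i-1}[r]$, and a larger $c$ makes the first term at least $T_{i-1}[r]$.

The *track* of an index $p\ge0$ starts at $p_0=p$. At a series step we set $p_i=p_{i-1}$. At a parallel step the track is *lost* if $c_i(p_{i-1})=m_i+1$, and otherwise we set $p_i=p_{i-1}+c_i(p_{i-1})$. The *shift* $s(p)$ is $p_q-p$, or $\infty$ if the track is lost. A track stays in the window $[p,\,p+k]$, so $s(p)$ can be computed in $O(k^2)$ time.

Let $U_i$ be the result of applying to $T_0$ only the series steps among steps $1,\dots,i$.

**Lemma 4.3** *The shift has the following properties.*

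*(i) It is nondecreasing in $p$.*

*(ii) If $p\ge k$ and $s(p-k)=s(p)<\infty$, then $T_q[p+s(p)]=U_q[p]$.*

*(iii) If $s(p)=\infty$, then $T_q$ is constant from index $p+k$ on.*

**Proof:** Let $p<p'$. Since each $c_i$ is nondecreasing, the track of $p'$ stays to the right of the track of $p$, moves at least as far in every step, and is lost no later. This proves (i).

Under the assumption of (ii), the tracks of $p-k$ and $p$ must therefore move equally far in every step. They remain exactly $k$ apart, and at a parallel step $c_i$ is constant on $[p_{i-1}-k,\,p_{i-1}]$. We claim that
$$T_i[p_i-r]=U_i[p-r]\qquad\text{for }0\le r\le k-(m_1+\dots+m_i).$$
This holds for $i=0$. A parallel step preserves it by (7). A series step preserves it because (6) looks back at most $m_i$ indices. Taking $i=q$ and $r=0$ gives (ii).

If the track is lost at step $i$, then $T_{i-1}[p_{i-1}]<B_i[m_i]$. Hence $T_i[p_{i-1}+m_i]=B_i[m_i]$, and this is the minimum of $T_i$. Each later step delays the first occurrence of the minimum by at most its size. Since $p_{i-1}\le p+m_1+\dots+m_{i-1}$, statement (iii) follows. □

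**Lemma 4.4** *Assume the convolution bound of Theorem 4.1. If the graph produced by the batch has at most $N$ edges, where $N\ge k$, then $T_q$ can be computed from $T_0$ in $O(Nk^{1-\eta}+k^3\log N)$ time.*

**Proof:** Convolve the light profiles of the series steps with each other, in $O(k^2)$ time. Convolving the result with $T_0$ gives $U_q$ on $[0,N]$, using $O(N/k)$ convolutions of length $k+1$.

The shift takes values in $\{0,\dots,k,\infty\}$. By Lemma 4.3(i), it divides $[0,N]$ into at most $k+2$ intervals on which it is constant. Binary search finds them with $O(k\log N)$ evaluations, in $O(k^3\log N)$ time. Let $p^*$ be the first index in $[0,N]$ with infinite shift, or $N+1$ if there is none.

In each interval with finite shift, Lemma 4.3(ii) applies to all but the first $k$ indices and gives $T_q$ on an interval. The map $p\mapsto p+s(p)$ sends $[0,p^*)$ injectively into $[0,p^*+k)$. Hence at most $(k+1)^2$ indices of $[0,p^*+k]$ remain, and they form at most $k+2$ intervals. We cover them by $O(k)$ windows and compute these directly, in $O(k^3)$ time. The values beyond $p^*+k$ equal $T_q[p^*+k]$, either by Lemma 4.3(iii) or because $p^*>N$. □

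## 5 Hardness of 0/1 reduction beyond in-trees

We now show that some use of convolution in Section 4 is unavoidable, already in the model of [7]. In the problem MaxConv UpperBound, one is given integer sequences $a,b,c$ of length $n$ with entries in $[-W,W]$, where $W\ge1$. The question is whether $a[i]+b[j]\le c[i+j]$ whenever $i+j<n$. By [4, Theorem 7], an algorithm for this problem with running time $t(n)$ gives an $O(t(\sqrt n)\,n\log n)$ time algorithm for (min,+)-convolution, up to factors polylogarithmic in $W$.

**Theorem 5.1** *Fix $0\le\epsilon<1$, and let all savings be $(1-\epsilon)d(e)$.*

*(a) MaxConv UpperBound can be transformed in linear time into each of the three problems on an sp-graph with $O(n)$ edges and integer weights $O(nW)$.*

*(b) The (min,+)-convolution of two integer sequences of length $n$ with entries in $[-W,W]$ can be obtained in linear time from the profile of a directed tree with $O(n)$ edges and integer weights $O(nW)$.*

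**Proof:** Put $D=4W$ and $Z=\lceil Dn/(1-\epsilon)\rceil$. For a sequence $x$ with entries in $[-W,W]$, the *bundle* of $x$ consists of $n$ parallel edges with weights
$$w[i]=Z-Di+x[i],\qquad 0\le i<n.$$
These weights are positive and decreasing, and the choice of $Z$ gives $\epsilon w[0]\le w[n-1]$. The profile of the bundle is therefore $w[i]$ for $i<n$.

For (b), replace the bundle of the first sequence by a star directed into its center, and the bundle of the second by a star directed out of its center. Identify the two centers. For $j<n$, the profile of this tree is $2Z-Dj$ plus the $j$-th term of the convolution. The later terms are obtained in the same way from the reversed sequences, or from a single tree after padding both sequences with $n$ entries equal to $4W$ and replacing $W$ by $4W$.

For (a), let $x_1[i]=-a[i]$, $x_2[i]=-b[i]$ and $x_3[i]=c[n-1-i]$. Let $G$ be the series composition of their bundles. For $j<n$,
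$$T_G[j]=3Z-Dj+\min_{i_1+i_2+i_3=j}\bigl(x_1[i_1]+x_2[i_2]+x_3[i_3]\bigr).\tag{8}$$
Set $L=3Z-D(n-1)-1$. Some inequality $a[i]+b[j]\le c[i+j]$ is violated if and only if $T_G[n-1]\le L$. This is decided by the $(G,L)$-problem, and also by the $(G,M)$-problem with $M=n-1$.

For the tradeoff problem, take $\gamma=W$. Add $g=\lceil L/W\rceil+n=O(n)$ edges of weight $L$ in parallel to $G$. If an inequality is violated, the optimal value is at most $L+W(n-1)$. Suppose that none is violated, and consider a reduction with $j$ edges.

- If $j\ge g$, its cost $Wj$ alone exceeds $L+W(n-1)$.
- If $n\le j<g$, one of the added edges is unreduced, so its value is at least $L+Wn$.
- If $j=n-1$, its longest path exceeds $L$.
- If $j<n-1$, then by (8) its longest path is at least $L+1+4W(n-1-j)-3W$, which exceeds $L+W(n-1-j)$.

In every case the value exceeds $L+W(n-1)$. Thus the tradeoff problem also decides the instance. □

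For polynomially bounded integers, an $\tilde O(m)$ time algorithm for any one of the three problems on sp-graphs would therefore compute (min,+)-convolutions in $\tilde O(n^{3/2})$ time. Extending Theorem 3.2 from one length bound to the whole profile would compute them in $\tilde O(n)$ time.

## References

[1] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[2] J. Basch, L. J. Guibas, and J. Hershberger. Data structures for mobile data. *Journal of Algorithms*, 31(1):1–28, 1999.

[3] I. Boneh, S. Golan, S. Mozes, and O. Weimann. Õptimal dynamic time warping on run-length encoded strings. In *Proceedings of the 51st International Colloquium on Automata, Languages, and Programming*, 2024.

[4] M. Cygan, M. Mucha, K. Węgrzycki, and M. Włodarczyk. On problems equivalent to (min,+)-convolution. *ACM Transactions on Algorithms*, 15(1), 2019. Theorem numbers refer to arXiv:1702.07669.

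[5] J. R. Driscoll, N. Sarnak, D. D. Sleator, and R. E. Tarjan. Making data structures persistent. *Journal of Computer and System Sciences*, 38(1):86–124, 1989.

[6] Z. Galil and R. Giancarlo. Speeding up dynamic programming with applications to molecular biology. *Theoretical Computer Science*, 64(1):107–118, 1989.

[7] S. E. Hambrusch and H.-Y. Tu. Edge weight reduction problems in directed, acyclic graphs. Technical Report CSD TR 94-014, Purdue University, 1994.

[8] M. Skutella. Approximation algorithms for the discrete time-cost tradeoff problem. *Mathematics of Operations Research*, 23(4):909–929, 1998.

[9] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3):362–391, 1983.

[10] J. Valdes, R. E. Tarjan, and E. L. Lawler. The recognition of series parallel digraphs. *SIAM Journal on Computing*, 11(2):298–313, 1982.

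[11] Q. Zhang, X. Li, X. Guan, and P. M. Pardalos. Maximum shortest path interdiction problem by upgrading nodes on trees. arXiv:2504.05190, 2025.
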